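# Square-Root Value Propagation via Episodic Forward–Backward Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose Episodic Forward–Backward Update (EFBU), an off-policy control algorithm that sweeps stored episodes in both directions. Consider any stochastic MDP with horizon $H$, and a behavior policy that covers an optimal policy with $L^2$ concentrability $C$. EFBU finds an $\varepsilon$-optimal policy after $O(\sqrt{CH\log H}/\varepsilon)$ sequential target updates, where dynamic programming takes $H$. It cuts no traces and multiplies no importance ratios, and the stored episodes may leave the optimal policy at almost every step. The guarantee holds with inexact regression and with polynomially many episodes. We prove that $\min\{H,\sqrt{CH}/\varepsilon\}$ updates are optimal among replay algorithms, up to logarithms. We also prove that backward sweeps alone cannot achieve this: they need nearly $H$ updates even in a deterministic MDP with constant concentrability.

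## 1 Introduction

Off-policy reinforcement learning is slow to connect a reward with the distant decision that earned it. Deep $Q$-Network (DQN) [1] freezes a target network, regresses on one-step targets, and then refreshes the network. Each such *round* carries a reward back by one step, so a task of $H$ steps can take $H$ rounds. Lee, Choi and Chung [2] addressed this with Episodic Backward Update (EBU), which computes its targets recursively from the end of an episode to the start. They reported large gains on Atari and proved convergence in deterministic MDPs. Their work leaves open how many rounds the replay of whole episodes can actually save.

There are two obstacles. **(1)** A backward sweep carries a reward only along paths that were taken. The replay memory may contain every optimal transition many times, yet no episode in it may follow the optimal policy for long. **(2)** Correcting a long return for the wrong actions in it normally requires a product of importance ratios. Its variance can be exponential in $H$, and truncating it shortens the return again.

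We show that obstacle **(1)** defeats every backward method in the worst case, and that a forward sweep partly removes it. The forward sweep tells each state how much probability a proposed policy sends to it. For obstacle **(2)**, we replace the product of ratios by a *sum* of centered terms, which can represent every covered policy with variance at most $CH$. Control then becomes a concave problem whose conditioning depends only logarithmically on the horizon.

Section 3 defines replay algorithms and presents EFBU. Section 4 states the guarantees and the lower bounds, and the appendices prove them. With polynomially many episodes, the worst-case number of rounds is as follows.

| Targets use | Rounds |
|---|---|
| Any function of the rest of the episode (DQN, EBU, Retrace, …) | $\widetilde\Theta(H)$, already for constant $C$ and $\varepsilon$ |
| The episode in both directions | $\widetilde\Theta(\min\{H,\sqrt{CH}/\varepsilon\})$ |

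## 2 Background

We consider a finite MDP whose episodes have $H\ge2$ steps, and in which each state belongs to one step. Write $x_t=(s_t,a_t)$. Rewards $r(x)$ are nonnegative and sum to at most 1 along every possible episode. The expected return of a Markov policy $\pi$ is $J(\pi)$, and $d^\pi(x)$ is the probability that its episode contains $x$.

Episodes are collected independently by a known Markov policy $\mu$. Put $d=d^\mu$, $\mathcal X=\{x:d(x)>0\}$ and $d_{\min}=\min_{\mathcal X}d$. A policy is *covered* if $d^\pi$ vanishes outside $\mathcal X$. For such a policy define
$$w^\pi=\frac{d^\pi}{d},\qquad C_\pi=\frac1H\sum_{x\in\mathcal X}\frac{d^\pi(x)^2}{d(x)}.$$
This is the $L^2$ single-policy concentrability of offline RL [3], and $1\le C_\pi\le\max w^\pi$. It compares single-step marginals only. It can be constant when the laws of the episodes are almost mutually singular.

Many methods aim to propagate values faster. $Q^*(\lambda)$ [4] and Retrace [5] correct multi-step returns. Highway RL [6] and Horizon-Scalable $Q$-Learning [7] use gates to decide how far to follow an episode. Their targets, like those of EBU, depend only on what follows the updated transition.

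The known general guarantees are at least linear in the horizon. Value iteration admits square-root acceleration for reversible chains, but first-order Bellman iterations do not admit it in general [8, 9]. Salgia and Chi [10] prove that a class of federated $Q$-learning methods needs a nearly linear number of communication rounds. The pathwise dual iteration of Chen et al. [11] terminates in about $H$ iterations. For the special case of optimal stopping, Chen and Goldberg [12] show that pathwise extrema give a horizon-free depth. We know of no earlier bound on rounds that is sublinear in $H$ for general control under concentrability.

Several ingredients come from earlier work. Marginalized importance weights were developed in [13, 14], and optimizing them through the linear program of the MDP is well established; see [15]. Our optimizer pairs an optimistic learner with one that moves second, following [16, 17]. Lemma 2 combines a total-variance bound, as in [18], with a classical type of maximal inequality for products of conditional expectations [19, 20]. What we add is the use of additive weights with a pathwise penalty on their negative part, and the resulting tight count of rounds.

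## 3 Proposed Methods

### 3.1 Replay in Rounds

**Definition 1 (Replay algorithm).** The algorithm receives $N$ episodes and keeps a *record* for each state, initially empty. In each *round*, every stored visit, meaning a step $t$ of an episode, sends a message to $s_t$. The message is computed from that episode and the current records of its states. Each state then updates its record from the messages it received. After the last round, $\hat\pi(\cdot|s)$ is computed from the record of $s$.

The algorithm is *backward* if each message reads only the part of the episode from step $t$ on, and the records of the states in that part.

Records and messages may have any size. Every computation may also use shared randomness, $\mu$, the true dynamics, and the whole replay memory with its rewards deleted.

Thus only the movement of reward information is restricted. Tabular EBU with a target table is a backward algorithm for every diffusion factor, and one round is the period between two target refreshes.

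As a motivating example, take a corridor in which $\mu$ steps left with probability $2/3$, while the reward lies far to the right. If starting positions are spread out, every rightward transition is well covered. However, among polynomially many episodes none advances more than $O(\log H)$ positions to the right. A backward round therefore moves the reward only that far. Yet two episodes that pass through a common state can have started about $\sqrt H$ positions apart. Going forward along one and backward along the other covers this much larger distance. We show that a gain of this order is available in every MDP.

### 3.2 Episodic Forward–Backward Update

Let $\mathbb E$ denote expectation over an episode of $\mu$. A *table* is a function on $\mathcal X$, and
$$\langle f,f'\rangle=\mathbb E\sum_{t=1}^Hf(x_t)f'(x_t),\qquad \|f\|^2=\langle f,f\rangle.$$
A *target* $y=(y_1,\dots,y_H)$ is any function of the episode. Its exact regression is the table $\Pi y(x)=\mathbb E[y_t\mid x_t=x]$, where $t$ is the step of $x$. The algorithm calls a routine $\mathrm{Fit}(y)$ that estimates $\Pi y$.

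Define the centering map
$$Zf(s,a)=f(s,a)-\sum_{a'}\mu(a'|s)f(s,a').$$
It is an orthogonal projection, and we call $b$ *centered* if $Zb=b$. Let $\mathcal B$ be the set of centered tables with $|b|\le W$. Projection onto $\mathcal B$ is done separately at each state and needs only $\mu$. We write $z_\pm=\max\{\pm z,0\}$.

**Algorithm 1: Episodic Forward–Backward Update**

**Input:** iteration count $K$, step sizes $\alpha,\eta$, bound $W$, floor $\zeta$. Set $A_0=0$.

For $k=1,\dots,K$:

1. Set $b_k=\mathrm{Proj}_{\mathcal B}\big(\alpha\sum_{j<k}A_j+\alpha A_{k-1}\big)$.
2. *Forward sweep.* Put $M_0=1$ and $M_t=M_{t-1}+b_k(x_t)$. Set $w_k=\mathrm{Fit}(M)$.
3. *Bonus.* Put $z_t=\exp\big(-\eta\sum_{j\le k}w_j(x_t)\big)$ and $g^k_t=z_t/(1+z_1+\dots+z_H)$. Set $c_k=\mathrm{Fit}(g^k)$.
4. *Backward sweep.* Put $y_{H+1}=0$ and $y_t=r(x_t)+2c_k(x_t)+y_{t+1}$. Set $A_k=Z\,\mathrm{Fit}(y)$.

After the loop:

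5. Put $\bar w=\frac1K\sum_kw_k$ and $R_t=\max_{i\le t}\bar w(x_i)_-$. Let $\hat R$ be the mean of $K$ parallel calls of $\mathrm{Fit}(R)$.
6. Set $u=(\bar w+\hat R)_++\zeta$. Return $\hat\pi(a|s)\propto\mu(a|s)u(s,a)$, using $\mu$ wherever this is undefined.

The algorithm takes $3K+1$ rounds and can be run with a constant number of tables. Generating the targets costs $O(1)$ per transition.

The table $b_k$ shifts probability between the actions of a state, and the forward sweep finds the resulting weight of every pair. A negative weight means that more probability was removed from a pair than it had. Each episode distributes at most one unit of bonus, concentrated on its most negative pairs. The backward sweep evaluates rewards and bonuses by plain Monte Carlo returns. Step 5 repairs the negativity that remains.

EBU maximizes values along a sampled path, which in a stochastic MDP credits the agent for luck. EFBU takes its soft maximum over constraint violations instead. A genuine policy has no violation on any path, so the maximum creates no such bias.

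## 4 Theoretical Convergence

Fix $C\ge1$ and set
$$B=\sqrt{CH},\qquad\Lambda=\ln(H+1),\qquad\alpha=\frac{B}{26\sqrt\Lambda},\qquad\eta=\frac1{128\alpha}.$$

### 4.1 Exact Regression

**Theorem 1.** *In any MDP, run Algorithm 1 with $\mathrm{Fit}=\Pi$, $W=\infty$ and $\zeta=0$. Then every covered policy $\pi$ with $C_\pi\le C$ satisfies*
$$J(\pi)-J(\hat\pi)\le\frac{26\sqrt{CH\ln(H+1)}}{K}.$$

The intuition is that the table representing $\pi$ has norm at most $\sqrt{CH}$, while the backward sweep responds to a change of the bonuses with an absolute constant.

### 4.2 Inexact Regression and Finite Samples

Let $\mathbf E$ denote expectation over the data and the randomness of the algorithm. We say that $\mathrm{Fit}$ has *relative error* $\delta$ if each call satisfies, conditionally on the previous rounds,
$$\mathbf E\|\mathrm{Fit}(y)-\Pi y\|^2\le\delta^2\,\mathbb E\sum_ty_t^2.$$
The *tabular fit* takes a fresh batch of $n$ episodes and averages the targets observed at each pair. It returns 0 at unobserved pairs.

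**Theorem 2.** *Let $0<\varepsilon\le1$ and $C\le W<\infty$. Run Algorithm 1 with $K=\lceil B\sqrt\Lambda/\varepsilon\rceil$ and $\zeta=\varepsilon$. Suppose that either*

- *(a) $\mathrm{Fit}$ is any routine, possibly biased, with relative error at most $\varepsilon^{3/2}/(WH)$; or*
- *(b) $\mathrm{Fit}$ is the tabular fit with the batch size in (9), so that $N=\widetilde O\big(W^2H^2/(d_{\min}\varepsilon^3)\big)$ episodes are used in total, each once.*

*Then $J(\pi)-\mathbf EJ(\hat\pi)=O(\varepsilon)$, with an absolute constant, for every covered $\pi$ with $C_\pi\le C$ and $w^\pi\le W$.*

Part (a) applies to any function approximator that attains the stated error, and it does not involve the number of states. The bound $W$ affects the precision required, but not the number of rounds. The choice $W=\max\{C,1/d_{\min}\}$ is always valid.

The saving is in rounds, and we do not claim that the number of episodes is optimal. Under uniform coverage the minimax number is $\widetilde\Theta(H/(d_{\min}\varepsilon^2))$ for rewards in $[0,1/H]$ [21]. For constant $W$ and $\varepsilon$, part (b) uses as many episodes as $H$ rounds would use with a fresh batch of that size in each.

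### 4.3 Lower Bounds

Call $\max_\pi J(\pi)-\mathbf EJ(\hat\pi)$ the *expected loss*.

**Theorem 3.** *Let $H\ge8$, and consider a replay algorithm with $N$ episodes and $T$ rounds.*

- *(a) Suppose the algorithm is backward and*
$$T\le\frac{H}{2\log_2(10NH)}.$$
*Then its expected loss exceeds $1/80$ on an instance where $\mu$ is uniformly random and an optimal policy has $w^\pi\le6$.*
- *(b) Let $C\ge4$ and $0<\varepsilon\le1/160$, and suppose*
$$T\le\frac{\min\{H,\ \sqrt{CH}/(80\varepsilon)\}}{4\ln(55N)}.$$
*Then its expected loss exceeds $\varepsilon$ on an instance where an optimal policy has $C_\pi\le C$.*

*The instances have deterministic transitions and a random initial state. They satisfy $1/d_{\min}=O(H)$ in (a) and $1/d_{\min}=O(CH/\varepsilon^2)$ in (b).*

Backward induction on the empirical transitions is a backward algorithm with $H$ rounds and polynomial sample complexity. Together with Theorems 2(b) and 3, this gives the table in Section 1 for sample sizes polynomial in $H$, $C$, $1/\varepsilon$ and $1/d_{\min}$.

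Theorem 3 concerns Definition 1. It does not cover algorithms that collect new data, build synthetic episodes, update in place without a target table, or share reward information between states in other ways.

## 5 Conclusion

We determined, up to logarithms, how many target updates episodic replay needs under single-policy concentrability. Backward sweeps alone give only a logarithmic worst-case gain over one-step updates. Sweeps in both directions reduce the dependence on the horizon to its square root, in arbitrary stochastic MDPs, and no replay algorithm does better. We have not tested EFBU empirically. It remains open whether the optimal numbers of rounds and of episodes can be attained together.

## Appendix A  Theoretical guarantees

Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$, and let $\|\cdot\|_2$ be the $L^2$ norm of a function of the episode. For a centered table $b$ and any table $f$, define
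$$Fb=\Pi\Big[\sum_{i\le t}b(x_i)\Big],\qquad w^b=1+Fb,\qquad F^*f=Z\,\Pi\Big[\sum_{i\ge t}f(x_i)\Big].$$
Exchanging the order of summation gives $\langle Fb,f\rangle=\langle b,F^*f\rangle$. Since $b$ is centered, $M_t=1+\sum_{i\le t}b(x_i)$ is a martingale, and $\|M_H-1\|_2=\|b\|$.

### A.1 Three lemmas

**Lemma 1 (Additive weights).** *Let $\pi$ be covered and put $b^\pi=Zw^\pi$. Then $w^{b^\pi}=w^\pi$, $\|b^\pi\|^2\le C_\pi H$ and $|b^\pi|\le\max w^\pi$.*

*Proof.* The two bounds hold because $Z$ is an orthogonal projection and $w^\pi\ge0$.

For the identity we use induction on the step. Write $d^\pi(s)$ for the probability of visiting $s$. Then $\mathbb E[M_{t-1}\mathbf 1\{s_t=s\}]=d^\pi(s)$. For $t=1$ this is clear. For $t>1$, the Markov property and the induction hypothesis make the left side equal to $\sum_xd(x)w^\pi(x)P(s|x)=d^\pi(s)$, where $P$ is the transition kernel.

Given $s_t$, the action $a_t$ is independent of $M_{t-1}$. Hence
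$$w^{b^\pi}(s,a)=\frac{d^\pi(s)}{d(s)}+b^\pi(s,a)=w^\pi(s,a),$$
because $\sum_a\mu(a|s)w^\pi(s,a)=d^\pi(s)/d(s)$. ∎

**Lemma 2 (Horizon-free bounds).** *For every table $f$, target $g$ and centered table $b$,*
$$\|F^*f\|\le\Big\|\sum_t|f(x_t)|\Big\|_2\le\sqrt H\,\|f\|,\tag{1}$$
$$\|F^*\Pi g\|\le\Big\|\sum_t|\Pi g(x_t)|\Big\|_2\le4\Big\|\sum_t|g_t|\Big\|_2,\tag{2}$$
$$\big\|\max_t|Fb(x_t)|\big\|_2\le4\|b\|.\tag{3}$$

*Proof.* The martingale property gives
$$\langle b,F^*f\rangle=\mathbb E\sum_t(M_t-1)f(x_t)=\mathbb E\Big[(M_H-1)\sum_tf(x_t)\Big].$$
Taking $b=F^*f$ and applying Cauchy–Schwarz proves (1).

For (2) we may assume $g\ge0$, since $|\Pi g|\le\Pi|g|$. Put $\bar g=\Pi g$, $G=\sum_t\bar g(x_t)$ and $U=\Pi[\sum_{i\ge t}\bar g(x_i)]$. The Markov property gives
$$0\le U(x_t)=\mathbb E\Big[\sum_{i\ge t}\bar g(x_i)\,\Big|\,\mathcal F_t\Big]\le\mathbb E[G\mid\mathcal F_t].$$
By Doob's $L^2$ inequality, $\|\max_tU(x_t)\|_2\le2\|G\|_2$. Therefore
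$$\|G\|_2^2\le2\,\mathbb E\sum_t\bar g(x_t)U(x_t)=2\,\mathbb E\sum_tg_tU(x_t)\le4\Big\|\sum_tg_t\Big\|_2\|G\|_2.$$
Together with (1), this proves (2).

For (3), call its left side $m$. Let $g_t=Fb(x_t)$ at the first step that maximizes $|Fb(x_t)|$, and let $g_t=0$ at the other steps. By (2),
$$m^2=\langle Fb,\Pi g\rangle=\langle b,F^*\Pi g\rangle\le4\|b\|\,m.\qquad∎$$

The next lemma shows that negative weights cost their maximum along an episode, rather than their sum.

**Lemma 3 (Repair).** *Let $b$ be centered. Let $0=R_0\le R_1\le\dots\le R_H$ be adapted to $(\mathcal F_t)$, and put $\rho=\mathbb ER_H$. Let $0\le\zeta\le1$, and suppose that a table $e$ satisfies*
$$u:=w^b+\Pi R+\zeta+e\ \ge\ \zeta.$$
*Then the policy $\hat\pi\propto\mu u$ satisfies*
$$J(\hat\pi)\ge\langle w^b,r\rangle-2\rho-4\zeta-5\|e\|^2/\zeta^2.$$
*If $\zeta=0$, we require $e=0$ and omit the last term.*

*Proof.* Put $v=u-e=\Pi[M+R+\zeta]$. Let $f$ be a function from states to $[0,1]$, with $f(s_{H+1})=0$. The conditional expectation of $f(s_t)-f(s_{t+1})$ given $\mathcal F_t$ depends only on $x_t$. In the sum below we may therefore replace $v(x_t)$ by $M_t+R_t+\zeta$. Summing by parts and using $\mathbb E[b(x_t)f(s_t)]=0$, we get
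$$\mathbb E\sum_tv(x_t)\big(f(s_t)-f(s_{t+1})\big)=(1+\zeta)\mathbb Ef(s_1)+\mathbb E\sum_t(R_t-R_{t-1})f(s_t).\tag{4}$$
The right side lies between $0$ and $\mathbb Ef(s_1)+\zeta+\rho$.

Let $V\in[0,1]$ be the value function of $\hat\pi$. Put $\Delta_t=V(s_t)-V(s_{t+1})$ and $Y^2=\mathbb E\sum_t\Delta_t^2$. Since $\hat\pi\propto\mu u$, the Bellman equation of $\hat\pi$ gives
$$\mathbb E\big[u(x_t)(\Delta_t-r(x_t))\mid s_t\big]=0.\tag{5}$$
Note that $\|r\|\le1$. By (5), and by (4) with $f=V$,
$$\langle w^b,r\rangle-\|e\|\le\langle u,r\rangle=\mathbb E\sum_tu(x_t)\Delta_t\le J(\hat\pi)+\zeta+\rho+\|e\|Y.\tag{6}$$
This finishes the case $e=0$.

Otherwise we bound $Y$, starting from the identity
$$\Delta_t^2=2V(s_t)\Delta_t-\big(V(s_t)^2-V(s_{t+1})^2\big).$$
Multiply it by $u(x_t)$ and sum. Use (5) for the first term. For the second, use (4) with $f=V^2$ and the bound $|V(s_t)^2-V(s_{t+1})^2|\le2|\Delta_t|$. With (6), this yields
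$$\zeta Y^2\le\mathbb E\sum_tu(x_t)\Delta_t^2\le2\langle u,r\rangle+2\|e\|Y\le2(1+\zeta+\rho)+4\|e\|Y.$$
Hence $Y\le4\|e\|/\zeta+\sqrt{2(1+\zeta+\rho)/\zeta}$. By the AM–GM inequality,
$$\|e\|Y\le\frac{4\|e\|^2}{\zeta}+\frac{\|e\|^2}{2\zeta^2}+\zeta(1+\zeta+\rho),\qquad\|e\|\le\zeta+\frac{\|e\|^2}{4\zeta}.$$
Substitute these into (6) and use $\zeta\le1$. ∎

### A.2 Proof of Theorem 1

We allow regression errors from the start, since Theorem 2 needs them. Put
$$\bar g_k=\Pi g^k,\qquad\bar b=\frac1K\sum_kb_k,\qquad\rho=\mathbb E\max_t\bar w(x_t)_-,$$
and define the errors
$$e_k=w_k-w^{b_k},\qquad\xi_k=A_k-F^*(r+2\bar g_k).$$
Extend $g^k$ to a probability vector on $\{0,\dots,H\}$ by setting $z_0=1$. Let $g^0$ be the uniform vector, and put $D_k^2=\mathbb E\big(\sum_{t=0}^H|g_t^k-g_t^{k-1}|\big)^2$. By Lemma 1, $b^\pi\in\mathcal B$ and $\|b^\pi\|\le B$.

*The sequence $b_k$.* Let $S_k=\sum_{j\le k}A_j$ and
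$$\varphi(S)=\max_{b\in\mathcal B}\Big\{\langle S,b\rangle-\frac{\|b\|^2}{2\alpha}\Big\}.$$
This function is convex, with $\varphi(0)=0$ and $\alpha$-Lipschitz gradient $\mathrm{Proj}_{\mathcal B}(\alpha S)$. In particular $b_k=\nabla\varphi(S_{k-1}+A_{k-1})$. Smoothness and convexity at that point give
$$\varphi(S_k)\le\varphi(S_{k-1})+\langle A_k,b_k\rangle+\frac\alpha2\|A_k-A_{k-1}\|^2.$$
By (1) and (2), $\|A_1\|\le9+\|\xi_1\|$, and for $k\ge2$,
$$\|A_k-A_{k-1}\|\le8D_k+\|\xi_k\|+\|\xi_{k-1}\|.$$
Sum over $k$ and use $\varphi(S_K)\ge\langle S_K,b^\pi\rangle-B^2/(2\alpha)$. We obtain
$$\sum_k\langle A_k,b^\pi-b_k\rangle\le\frac{B^2}{2\alpha}+81\alpha+64\alpha\sum_kD_k^2+4\alpha\sum_k\|\xi_k\|^2.\tag{7a}$$

*The sequence $g^k$.* On a fixed episode let $\Phi_k=\eta^{-1}\ln\sum_{t=0}^Hz_t$, using the $z_t$ of iteration $k$. Then $\Phi_0=\Lambda/\eta$ and $\Phi_K\ge K\max_t\bar w(x_t)_-$. Averaging $\ln(g^k_t/g^{k-1}_t)$ under $g^k$ shows that
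$$\Phi_k-\Phi_{k-1}=-\sum_{t=1}^Hg_t^kw_k(x_t)-\frac1\eta\mathrm{KL}(g^k\,\|\,g^{k-1}).$$
Sum over $k$, apply Pinsker's inequality, and average over the episode:
$$2K\rho\le\frac{2\Lambda}\eta-2\sum_k\langle\bar g_k,w_k\rangle-\frac1\eta\sum_kD_k^2.\tag{7b}$$

*Combining the two.* By Lemma 1, and since $w^\pi\ge0$ and $\bar g_k\ge0$,
$$\begin{aligned}\langle A_k-\xi_k,b^\pi-b_k\rangle&=\langle r+2\bar g_k,\,w^\pi-w^{b_k}\rangle\\&\ge J(\pi)-\langle r,w^{b_k}\rangle-2\langle\bar g_k,w_k\rangle+2\langle\bar g_k,e_k\rangle.\end{aligned}$$
Since $\|\max_t|e_k(x_t)|\|_2\le\|e_k\|$, we also have
$$2|\langle\bar g_k-\bar g_{k-1},e_k\rangle|\le2D_k\|e_k\|\le\frac{D_k^2}{2\eta}+2\eta\|e_k\|^2.$$
Add (7a) and (7b) and insert these two estimates. The terms in $D_k^2$ cancel, because $64\alpha=1/(2\eta)$. Since $\Lambda\ge1$, the constant terms satisfy $B^2/(2\alpha)+81\alpha+2\Lambda/\eta\le26B\sqrt\Lambda$. Therefore
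$$\begin{aligned}J(\pi)-\langle r,w^{\bar b}\rangle+2\rho\le\frac{26B\sqrt\Lambda}{K}&+\frac1K\sum_k\big(4\alpha\|\xi_k\|^2+2\eta\|e_k\|^2\big)\\&+\frac1K\sum_k\big(\langle\xi_k,b_k-b^\pi\rangle-2\langle\bar g_{k-1},e_k\rangle\big).\end{aligned}\tag{8}$$

Because $R_t\ge\bar w(x_t)_-$, we always have $\bar w+\Pi R\ge0$. With exact regression all the errors vanish and $\bar w=w^{\bar b}$, so $u=w^{\bar b}+\Pi R$. Lemma 3 and (8) now prove Theorem 1. ∎

### A.3 Proof of Theorem 2

Suppose $\mathrm{Fit}$ has relative error $\delta$ with $\delta^2H\le1$, and put $\sigma=\delta WH$. The choices of $\delta$ below satisfy this condition, because $1\le\Lambda\le B^2\le W^2H$. Write $\mathrm{rms}(f)=(\mathbf E\|f\|^2)^{1/2}$. Every $b\in\mathcal B$ has $\|b\|\le W\sqrt H$.

*Sizes of the errors.* Since $\mathbb EM_t^2\le1+W^2H$, we have $\mathrm{rms}(e_k)\le\sqrt2\sigma$. Since $\sum_t(g_t^k)^2\le1$, we have $\mathrm{rms}(c_k-\bar g_k)\le\delta$ and $\|\bar g_k\|\le1$.

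By (1) and (2), each backward target $y_t$ has root mean square at most $1+8+2\sqrt H\delta\le11$, taken over both the episode and the algorithm. Now
$$\xi_k=2F^*(c_k-\bar g_k)+Z(\mathrm{Fit}(y)-\Pi y),$$
so $\mathrm{rms}(\xi_k)\le13\sqrt H\delta$. In (8), the average of the quadratic terms thus has expectation at most $27\sigma^2\sqrt\Lambda/B$. The average of the linear terms has expectation at most $29\sigma$.

Put $\bar e=\bar w-w^{\bar b}=\frac1K\sum_ke_k$. By (3), $\|R_t\|_2\le1+4W\sqrt H+\|\bar e\|$. Each call of $\mathrm{Fit}(R)$ therefore has rms error at most $(5+\sqrt2)\sigma$. Since $\bar w+\Pi R\ge0$, taking the positive part in step 6 does not increase the error. So Lemma 3 applies with $b=\bar b$ and a table $e$ such that
$$|e|\le|\bar e|+|\hat R-\Pi R|,\qquad\mathrm{rms}(e)\le8\sigma.$$

*Part (a).* By (8) and Lemma 3,
$$J(\pi)-\mathbf EJ(\hat\pi)\le26\varepsilon+27\sigma^2+29\sigma+4\varepsilon+320\sigma^2/\varepsilon^2.$$
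This is $O(\varepsilon)$ for $\sigma=\varepsilon^{3/2}$.

*Unbiased fits.* Suppose in addition that the calls are conditionally unbiased, and that the calls in step 5 are conditionally independent. Both $b_k$ and $\bar g_{k-1}$ are determined before the fits of iteration $k$, so the linear terms of (8) have mean zero. The errors averaged in $\bar e$ are orthogonal, and so are those averaged in $\hat R$. Hence $\mathrm{rms}(e)\le8\sigma/\sqrt K$, and
$$J(\pi)-\mathbf EJ(\hat\pi)\le30\varepsilon+\frac{27\sigma^2\sqrt\Lambda}{B}+\frac{320\sigma^2}{K\varepsilon^2}.$$
This is $O(\varepsilon)$ whenever $\sigma^2\le\varepsilon^2B/\sqrt\Lambda$.

*Part (b).* Take
$$n=\left\lceil\frac1{d_{\min}}\max\Big\{\frac{2W^2H^2\sqrt\Lambda}{\varepsilon^2B},\ 8\ln\frac{4K|\mathcal X|}{\varepsilon}\Big\}\right\rceil.\tag{9}$$
There are $4K$ calls, so $N=4Kn$ has the stated order.

For the analysis, extend each batch to an infinite independent sequence of episodes. Let $n(x)$ count the visits to $x$ among the first $n$ episodes. Define an *ideal fit* at $x$ as the average of the targets over the first $\max\{n(x),\lceil nd(x)/2\rceil\}$ episodes that contain $x$.

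Given which episodes contain $x$, these targets are independent, and each has the law of $y_t$ given $x_t=x$. So the ideal fit is unbiased, with variance at most $2\,\mathbb E[y_t^2|x_t=x]/(nd(x))$ at $x$. It therefore has relative error $\delta$ with $\delta^2=2/(nd_{\min})$. By (9), $\sigma^2\le\varepsilon^2B/\sqrt\Lambda$, so the algorithm run with ideal fits loses $O(\varepsilon)$.

By the Chernoff bound, the tabular and ideal runs coincide except with probability at most $4K|\mathcal X|e^{-nd_{\min}/8}\le\varepsilon$. Returns lie in $[0,1]$, so this adds at most $\varepsilon$ to the loss. ∎

## Appendix B  Proof of Theorem 3

The proof is an indistinguishability argument of the kind used for distributed algorithms [22].

*The instances.* Positions are integers modulo $m=4H+1$. Let $I$ be the set of integers in $[-H/4,0]$. Then $1/17\le|I|/m\le1/8$.

An episode starts at a *gate* with a uniformly random position. If the position is in $I$, the gate is *poor* with probability $\theta$. In all other cases it is *rich*. The type is part of the state. A gate has two actions, and $\mu$ takes each with probability $1/2$.

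- *Cash* pays 1 at a rich gate and $1/2$ at a poor gate. The episode then follows a reward-free chain that belongs to that gate and keeps its position.
- *Enter* leads to the corridor at the same position.

A corridor state consists of the step and the position. It has three actions, each of which moves the position deterministically. At step $H$, every action at a corridor position in $[H/2,H]$ pays $\omega\in\{0,1\}$. All other corridor rewards are zero.

- For (a), the moves are $+1,-1,-1$, the policy $\mu$ is uniform, and $\theta=1$. Put $p=1/3$.
- For (b), put $\theta=80\varepsilon$ and $p=\theta^2/(2C)$. The moves are $+1,-1,0$, and $\mu$ takes them with probabilities $p,p,1-2p$.

Under $\mu$, each corridor state has probability $1/(2m)$. The bounds on $d_{\min}$ follow.

*Coverage.* For $\omega=0$ it is optimal always to cash. For $\omega=1$ it is optimal to cash at rich gates, and at poor gates to enter and always move right. Indeed, $H-2$ such moves take $I$ into $[H/2,H]$ when $H\ge8$.

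These policies have $w^\pi\le2$ outside the corridor and $w^\pi\le2\theta/p$ inside it. They enter with probability at most $\theta/8$. Thus $w^\pi\le6$ in (a), and $C_\pi\le2+\theta^2/(4p)\le C$ in (b).

*Displacements.* Run the algorithm for $\omega=0$ and $\omega=1$ with the same states, actions and random bits. A *link* goes from a stored visit to a state of the same episode that its message may read. Its *displacement* is the signed integer change of position along the episode. We claim that with probability at least $9/10$, the following holds.

In (a), every link has displacement less than $\ell=\log_2(10NH)$. To see this, note that from any visit onward, $2^{\text{displacement}}$ is a nonnegative martingale. It reaches $2^\ell$ with probability at most $2^{-\ell}$, and there are $NH$ visits.

In (b), every link has absolute displacement less than $\ell=2\ln(55N)/\lambda$, where $\lambda=\min\{1,(2pH)^{-1/2}\}$. Here a single move $X$ satisfies
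$$\mathbb Ee^{\pm\lambda X}=1+2p(\cosh\lambda-1)\le e^{2p\lambda^2}\le e^{1/H}.$$
By Doob's maximal inequality, an episode reaches distance $\ell/2$ from its start with probability at most $2e^{1-\lambda\ell/2}<1/(10N)$. A union bound over the episodes proves the claim.

In both cases, the assumption on $T$ says exactly that $T\ell\le H/2$.

*Indistinguishability.* Work on the event above, and suppose that the final record of a poor gate differs between the two runs. A record can come to differ only through a message that reads a differing record or a differing reward. By induction on the rounds, there is a chain of at most $T$ links from the gate to a state that pays $\omega$.

The total displacement of this chain is less than $H/2$. It is also at least $-H$. In (a) this holds because no link goes to an earlier step, and in (b) because $T\ell\le H/2$. The chain therefore ends at a position in $[-5H/4,H/2)$. Modulo $m$, this interval is disjoint from $[H/2,H]$, which is a contradiction.

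So at each poor gate, the output enters with the same probability $q$ in both runs. It loses $q/2$ there when $\omega=0$, and at least $(1-q)/2$ when $\omega=1$. Poor gates have total probability at least $\theta/17$, so the two expected losses sum to at least $0.9\,\theta/34$. One of them exceeds $\theta/80$, which equals $1/80$ in (a) and $\varepsilon$ in (b). ∎
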